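\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Demand curves and price caps from group network effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive network effects among groups can make demand slope downward near an equilibrium. How far can such a demand curve extend, and what prices can it support? We consider a covered duopoly with identical goods, no costs and linear nonnegative network effects. Let $d$ be the largest network benefit available to a consumer. On any compact interval of price gaps around zero and inside $(-d,d)$, a continuous non-increasing market share curve with values in $(0,1)$ can be approximated by undirected networks if, and only if, it satisfies two integral inequalities. Unweighted graphs with groups of equal size suffice. With directed links the inequalities are not needed. We then determine, up to closure, the prices and shares of all profitable equilibria in which consumption depends continuously on the price gap across every unilateral price cut. Undirected unweighted graphs support every rational market share in $(0,1)$, and the supremum of symmetric prices is $d/(3-4\ln\frac32)\approx 0.726\,d$. Weights do not raise this cap. Directed links raise it to $d$.
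\end{abstract}

\section{Introduction}

Consider two firms that sell identical goods and post one price each, and consumers who then pick a firm, caring only about its price and about who else picks it. If consumers form a single group and like company, demand never slopes downward where it is continuous. \citet{SP21} discovered that several groups change the picture. When some groups split between the firms, the implicit function theorem singles out a continuous response to small price changes. Its aggregate slope can be negative, and it can support a local subgame-perfect equilibrium in which both firms have profit (SPE+). They exhibit one on an undirected unweighted graph with five groups. On such graphs they find only symmetric outcomes, and they conclude that weights and directions matter more than the structure of connections.

Their result concerns the first two derivatives of demand at one point. It leaves open whether network effects can replace product differentiation over a substantial range of prices. Our first goal is to identify the downward-sloping curves that networks produce. The question is in the spirit of the characterization of excess demand by \citet{Deb74}, with the network in the role of preferences. We call a graph \emph{plain} if it is connected, its links have unit weight, its groups have unit mass, and each group values its own members. Up to approximation, the answer has two parts. Directed plain graphs produce every continuous decreasing curve of interior shares, as long as price gaps stay below the largest network benefit $d$. Undirected networks obey one further inequality for each firm, and undirected plain graphs produce everything that these inequalities allow.

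Take, for instance, the linear demand of \citet{Hot29}. Measure money in units of $d$, and let the transport cost be $\lambda$. For rational parameters, there is an undirected plain graph whose demand is exactly Hotelling's for all price gaps up to $r$ whenever $r<\lambda/(1+\lambda)$. No undirected network does this beyond $\lambda/(1+\lambda)$, whatever its weights, its group sizes and its number of groups.

Our second goal is to find the prices that such curves support. We call an SPE+ \emph{gradual} if both firms foresee the same response of consumers, and this response is continuous across every price gap that a unilateral price cut can create. No undercut, however deep, then sets off a jump, and the equilibrium is global. We determine the closure of the set of gradual outcomes in closed form. Every rational market share in $(0,1)$ occurs on an undirected plain graph, so the symmetry found by Soeiro and Pinto does not extend beyond the outcomes in which all groups split. On the other hand, no undirected network supports a symmetric gradual price above $d/(3-4\ln\frac32)$, and plain graphs come arbitrarily close. Once the number of groups is free, weights add nothing to the closure of the set of outcomes, while directions do.

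The closest earlier work is \citet{SP23}. For two groups of equal size and arbitrary nonnegative weights, they characterize the local equilibria, which are symmetric. They also give a condition under which these extend to global equilibria, without requiring continuity outside the interval where both groups split. \citet{BD09} obtain profitable segmentation on graphs in which every group buys from a single firm, and \citet{Aoy18} studies buyer graphs with discriminatory prices. The idea that consumers' network choices can differentiate otherwise identical products appears in \citet{AA09}. We know of no earlier characterization of the attainable demand curves, nor of a sharp price cap over all networks.

The upper bound has a simple reason. A consumer who stays with the dearer firm is held there by her links to its other customers. If links are reciprocal, then after she leaves the same links pull on those who remain, and they can bear only so much. The proof counts links between the two clienteles, as \citet{Mor00} does in his bound on contagion thresholds. The construction is harder. Groups with positive network effects tend to switch all at once, and we need them to switch gradually and in a determinate way. We attach them to a small population of indifferent groups whose adjustment turns the influence of each switching group on itself from $+1$ into exactly $-1$.

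Section \ref{s:model} contains the model and the theorems, Section \ref{s:dis} works through examples, and Section \ref{s:conc} concludes. The three lemmas are proved in the appendices. We write $x^+\equiv\max\{x,0\}$.

\section{Model and main theorems}\label{s:model}

We use the multilinear model of \citet{SP21}, with nonnegative effects that are the same for both firms. Firms $a$ and $b$ have no costs and simultaneously choose nonnegative prices. Each consumer then buys from exactly one of them. There are finitely many groups, and group $i$ is a continuum of mass $m_i>0$. Let $M\equiv\sum_i m_i$. A member of group $i$ gains $\alpha_{ii'}\ge0$ per unit mass of group $i'$ that buys from her firm, and pays that firm's price. If $\sigma_i\in[0,1]$ is the fraction of group $i$ at firm $a$, the network advantage of $a$ for group $i$ is
$$v_i(\bs)\equiv\sum_{i'}\alpha_{ii'}m_{i'}(2\sigma_{i'}-1).$$
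We call $(\alpha,\mathbf m)$ a \emph{network}. It is \emph{undirected} if $\alpha$ is symmetric. It is a \emph{plain graph} if $\alpha_{ii'}\in\{0,1\}$, $\alpha_{ii}=1$ and $m_i=1$ throughout, and it is connected when directions are ignored. Let
$$d\equiv\max_i\sum_{i'}\alpha_{ii'}m_{i'},$$
which we assume positive. In a plain graph, $d$ is the largest number of groups that influence one group, itself included.

\emph{Prices are measured in units of $d$}: firm $j$ charges $d\,p_j$ in money. The \emph{gap} is $u\equiv p_a-p_b$. The set $Q(u)$ of second-stage Nash equilibria consists of the profiles $\bs$ such that, for all $i$,
\begin{equation}\label{e:ne}
\sigma_i>0\ \Rightarrow\ v_i(\bs)\ge d\,u,\qquad \sigma_i<1\ \Rightarrow\ v_i(\bs)\le d\,u .
\end{equation}

\subsection{Demand curves and equilibrium}

A \emph{range} is an interval $I=[-r_b,r_a]$ with $r_a,r_b>0$. A \emph{continuous selection} on an interval is a continuous map $q$ with $q(u)\in Q(u)$ throughout. Its \emph{demand curve} is the share of firm $a$,
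$$D(u)\equiv\mathbf m\cdot q(u)/M.$$
We say that $q$ is \emph{determinate} if every continuous selection on a subinterval that agrees with $q$ at one point agrees with it on that whole subinterval. In that case, firms that observe one outcome and expect a continuous response can imagine only one demand curve.

Group $i$ \emph{splits} if $0<\sigma_i<1$. A profile in $Q(u)$ is \emph{regular} if some group splits, the groups that do not split have strict preferences, and the Jacobian of $v$ restricted to the groups that split is invertible. These are the stable splits with nonsingular Jacobian on which \citet{SP21} build their equilibria.

\begin{definition}
Consider prices $p_a,p_b>0$, their gap $u^*$, and a profile $\bs\in Q(u^*)$ with share $s\equiv\mathbf m\cdot\bs/M\in(0,1)$. Let $I$ be a range with $u^*$ in its interior. The outcome is \emph{sustained on $I$} if there is a continuous selection $q$ on $I$, with $q(u^*)=\bs$, along which neither firm gains from a unilateral price change that keeps the gap in $I$. It is a \emph{gradual SPE+} if it is sustained on $[-p_b,p_a]$.
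\end{definition}

Both firms use the same selection. This is automatic if both expect a continuous response and the selection is determinate. The range $[-p_b,p_a]$ is the set of gaps reached when one firm or the other cuts its price, and it lets each firm try any price in $[0,p_a+p_b]$.

A gradual SPE+ is the outcome of a subgame-perfect equilibrium in the usual global sense. Indeed, extend $q$ by sending everybody to the cheaper firm when the gap is outside $[-p_b,p_a]$. This satisfies \eqref{e:ne}, and it gives zero profit to the remaining deviations.

\subsection{Results}

We begin with a restriction that holds in every network.

\begin{lemma}\label{l:contra}
Let $q$ be a non-constant continuous selection on a range $I$. For all $u<u'$ in $I$,
$$\max_i\big(q_i(u')-q_i(u)\big)\ge\frac{u'-u}{2}.$$
Moreover, $r_a\le 1$ and $r_b\le1$.
\end{lemma}

Thus some group always moves toward the firm that has become relatively dearer. The next restriction is the one that comes from reciprocity.

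\begin{definition}
A continuous function $F:I\to[0,1]$ is \emph{admissible} if
\begin{equation}\label{e:adm}
\begin{aligned}
2\int_0^{r_a}\big(F(u)-F(r_a)\big)^+\,\mathrm du&\le(1-r_a)\,F(r_a),\\
2\int_{-r_b}^0\big(F(-r_b)-F(u)\big)^+\,\mathrm du&\le(1-r_b)\big(1-F(-r_b)\big).
\end{aligned}
\end{equation}
It is \emph{strictly admissible} if both inequalities are strict.
\end{definition}

\begin{lemma}\label{l:cut}
In an undirected network, the demand curve of every continuous selection on a range is admissible.
\end{lemma}

This lemma does not assume that demand is monotone. For the converse, call a continuous piecewise linear function a \emph{rational polygon} if its finitely many vertices, endpoints included, have rational coordinates.

\begin{lemma}\label{l:build}
Let $r_a,r_b<1$, let $F:I\to(0,1)$ be a non-increasing, non-constant rational polygon, and let $\varepsilon>0$.
\begin{enumerate}
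\item[(a)] Some plain graph has a determinate selection $q$ on $I$ with demand curve $F$.
\item[(b)] Let $u^*$ be a rational point interior to a linear piece of $F$. Some plain graph has a determinate selection $q$ on $I$ such that $q(u^*)$ is regular, $|D-F|\le\varepsilon$ on $I$, and $D=F$ at all points at distance at least $\varepsilon$ from the abscissae of the vertices of $F$.
\end{enumerate}
In both parts, $q_i$ can be taken non-increasing for all but a fraction $\varepsilon$ of the groups. If $F$ is strictly admissible, the graph can also be taken undirected.
\end{lemma}

Together, Lemmas \ref{l:cut} and \ref{l:build} characterize demand.

\begin{theorem}\label{t:demand}
Let $r_a,r_b<1$, and let $F:I\to(0,1)$ be continuous and non-increasing. The following are equivalent:
\begin{enumerate}
\item[(i)] $F$ is admissible;
\item[(ii)] $F$ is a uniform limit of demand curves of determinate selections in undirected plain graphs;
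\item[(iii)] $F$ is a uniform limit of demand curves of continuous selections in undirected networks.
\end{enumerate}
If directed plain graphs are allowed in (ii), it holds for every such $F$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Both sides of \eqref{e:adm} are continuous in the uniform norm, so (iii) implies (i) by Lemma \ref{l:cut}. Assume (i). For $0<\varepsilon<1$, the function $(1-\varepsilon)F+\varepsilon/2$ is strictly admissible. It remains so when extended by constants to a slightly larger range with rational endpoints in $(-1,1)$, and then replaced by a close enough non-increasing, non-constant rational polygon. Apply Lemma \ref{l:build}(a) and restrict the selection to $I$. This gives (ii). For directed graphs, make the same approximation and disregard admissibility.
\end{proof}

We turn to prices. Given $p_a,p_b>0$ and $s\in(0,1)$, define the isoprofit curves
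$$\overline F(u)\equiv\frac{p_as}{p_b+u},\qquad \underline F(u)\equiv1-\frac{p_b(1-s)}{p_a-u},$$
with $\overline F=+\infty$ for $u\le-p_b$ and $\underline F=-\infty$ for $u\ge p_a$. A continuous selection through the outcome sustains it on $I$ exactly when
\begin{equation}\label{e:between}
\underline F\le D\le\overline F\quad\text{on }I.
\end{equation}
Put $\delta_a\equiv\overline F(r_a)$ and $\delta_b\equiv1-\underline F(-r_b)$. When $u^*$ is interior to $I$, we have $0<\delta_a<s<1-\delta_b<1$.

\begin{proposition}\label{p:range}
Let $p_a,p_b>0$, let $s\in(0,1)$, and let $u^*=p_a-p_b$ be interior to the range $I$.
\begin{enumerate}
\item[(a)] If an outcome with these prices and share is sustained on $I$, then $s=p_a/(p_a+p_b)$ and $r_a,r_b\le1$. If the network is undirected, then also
\begin{equation}\label{e:iso}
\begin{aligned}
2\int_0^{r_a}(\underline F-\delta_a)^+\,\mathrm du&\le(1-r_a)\delta_a,\\
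2\int_{-r_b}^0(1-\delta_b-\overline F)^+\,\mathrm du&\le(1-r_b)\delta_b.
\end{aligned}
\end{equation}
\item[(b)] Suppose that $p_a,p_b,r_a,r_b$ are rational, $s=p_a/(p_a+p_b)$ and $r_a,r_b<1$. Then some plain graph has a regular outcome with these prices and share, sustained on $I$ by a determinate selection. If both inequalities in \eqref{e:iso} are strict, the graph can be taken undirected.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Both isoprofit curves pass through $(u^*,s)$. By \eqref{e:between} they are tangent there, as observed by \citet{SP23}. Hence $s/p_a=(1-s)/p_b$. Since $D(r_a)\le\delta_a<s$, the selection is not constant, and Lemma \ref{l:contra} gives $r_a,r_b\le1$. In an undirected network, Lemma \ref{l:cut} and \eqref{e:between} give
$$2\int_0^{r_a}(\underline F-\delta_a)^+\le2\int_0^{r_a}\big(D-D(r_a)\big)^+\le(1-r_a)D(r_a)\le(1-r_a)\delta_a.$$
The second inequality follows by exchanging the firms.

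(b) Let $P\equiv p_a+p_b$, and let $T(u)\equiv s-(u-u^*)/P$ be the common tangent. By strict concavity and convexity, $\underline F<T<\overline F$ except at $u^*$. The functions
$$G_a\equiv\max\{\underline F,\delta_a\},\qquad G_b\equiv\min\{\overline F,1-\delta_b\}$$
are Lipschitz and non-increasing on $I$. They satisfy $\underline F\le G_a\le G_b\le\overline F$, with $G_a(r_a)=\delta_a$ and $G_b(-r_b)=1-\delta_b$. We look for a curve close to $G_b$ on the left of zero and close to $G_a$ on its right.

Take a small rational $\varepsilon>0$. Let $\chi$ equal $1$ for $u\le-\varepsilon$ and $0$ for $u\ge\varepsilon$. Let $\zeta$ equal $0$ for $|u-u^*|\le\varepsilon^2$ and $1-\varepsilon$ for $|u-u^*|\ge2\varepsilon^2$. Interpolate both linearly, and set
$$G\equiv\chi G_b+(1-\chi)G_a,\qquad F_\varepsilon\equiv(1-\zeta)T+\zeta G.$$
The function $G$ is non-increasing, because $G_b\ge G_a$, and it lies between the isoprofit curves. Where $\zeta'\ne0$, we have $|\zeta'|\le\varepsilon^{-2}$ and $|G-T|\le\overline F-\underline F=O(\varepsilon^4)$. So, for small $\varepsilon$ and almost every $u$,
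$$F_\varepsilon'=(1-\zeta)T'+\zeta G'+\zeta'(G-T)\le-\varepsilon/P+O(\varepsilon^2)<0.$$
As $1-\zeta\ge\varepsilon$, we also have $\underline F<F_\varepsilon<\overline F$ except at $u^*$. When $\varepsilon\to0$, $F_\varepsilon$ converges boundedly to $G_a$ on $(0,r_a]$ and to $G_b$ on $[-r_b,0)$. We can therefore fix $\varepsilon$ so that $F_\varepsilon$ takes values in $(0,1)$ and, if \eqref{e:iso} is strict, is strictly admissible.

Approximate $F_\varepsilon$ by a non-increasing rational polygon that equals $T$ for $|u-u^*|\le\varepsilon^2$, closely enough to keep these last two properties, and apply Lemma \ref{l:build}(b). The resulting demand curve can be made equal to $T$ for $|u-u^*|\le\varepsilon^2/2$, and arbitrarily close to $F_\varepsilon$ on the rest of $I$. There, by compactness, $F_\varepsilon$ is bounded away from both isoprofit curves. Thus \eqref{e:between} holds.
\end{proof}

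To state the main result on prices, define for $s\in(0,1)$
$$\xi(s)\equiv\max\Big\{1,\frac{s(1+s)}{1-s}\Big\},\qquad
H(s)\equiv s+2\Big(\frac{1-s}{s}\Big)^2\big(\xi(s)-1-\ln\xi(s)\big),$$
and
$$P_{\mathrm{und}}(s)\equiv\frac1{\max\{H(s),H(1-s)\}},\qquad P_{\mathrm{dir}}(s)\equiv\frac1{\max\{s,1-s\}}.$$

\begin{theorem}\label{t:price}
\begin{enumerate}
\item[(a)] In any network, a gradual SPE+ with share $s$ has prices $(p_a,p_b)=(Ps,P(1-s))$ with $P\le P_{\mathrm{dir}}(s)$. If the network is undirected, then $P\le P_{\mathrm{und}}(s)$.
\item[(b)] For all rational $s\in(0,1)$ and rational $0<P<P_{\mathrm{und}}(s)$, some undirected plain graph has a gradual SPE+ with this share and these prices, whose profile is regular and whose selection is determinate. If directed plain graphs are allowed, the same holds for rational $0<P<P_{\mathrm{dir}}(s)$.
\end{enumerate}
In particular, the supremum of symmetric gradual prices, in money, is
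$$\frac{d}{3-4\ln(3/2)}$$
over undirected networks and over undirected plain graphs alike. With directed links it is $d$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{p:range} with $r_a=p_a=Ps$ and $r_b=p_b=P(1-s)$. The conditions $r_a,r_b\le1$ say that $P\le P_{\mathrm{dir}}(s)$. Here $\delta_a=s^2$, and
$$\underline F(Px)-\delta_a=1-s^2-\frac{(1-s)^2}{s-x}\qquad(x<s).$$
This is positive exactly for $x<s-\frac{1-s}{1+s}$, and that bound is positive exactly when $\xi(s)>1$. Integrating,
$$\int_0^{r_a}(\underline F-\delta_a)^+\,\mathrm du=P(1-s)^2\big(\xi(s)-1-\ln\xi(s)\big).$$
So the first inequality in \eqref{e:iso} reads $PH(s)\le1$, and the second reads $PH(1-s)\le1$. Since $H(x)\ge x$, their strict versions imply $r_a,r_b<1$. This proves both parts. Finally, $2H(1/2)=3-4\ln(3/2)$.
\end{proof}

\section{Discussion and examples}\label{s:dis}

The theorems bear on two questions raised by the local theory: $(i)$ how large a price change can a continuous demand curve absorb? $(ii)$ what do weights and directions contribute to outcomes?

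\subsection{(i) The range of continuity}

\begin{example}[\citealp{SP21}]
Their five-group graph has links $\{1,3\}$, $\{2,5\}$, $\{3,5\}$, $\{4,5\}$, and loops at all groups except the first. In its local SPE+, each firm charges $M$ in money. No group is linked to all five, so $M>d$, and the outcome is not gradual for any masses.

With unit masses it is not a global equilibrium under any selection. Each firm charges $5$ and earns $12.5$. If one firm charges $2.9$ instead, groups $1$, $2$ and $4$ prefer it whatever the others do, and groups $3$ and $5$ then follow. The firm earns $14.5$.
\end{example}

\begin{example}[\citealp{Hot29}]
Let $F(u)=\frac12-\frac{u}{2\lambda}$ on $[-r,r]$, where $r<\min\{1,\lambda\}$. Each inequality in \eqref{e:adm} becomes $r^2\le(1-r)(\lambda-r)$, that is,
$$r\le\frac{\lambda}{1+\lambda}.$$
Lemmas \ref{l:cut} and \ref{l:build}(a) give the statement made in the introduction. Along this curve the equilibrium price is $\lambda$. Local equilibrium prices on undirected plain graphs can therefore be arbitrarily large multiples of $d$.
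\end{example}

\begin{example}[Price against range]
Fix a rational $\rho>0$. Suppose that both firms charge $p$ and contemplate price changes of at most $\rho p$, so that $I=[-\rho p,\rho p]$. Then $\delta_a=1/(2+2\rho)$, and $\underline F(u)>\delta_a$ exactly for $u<p\rho/(1+2\rho)$. Hence
$$\int_0^{\rho p}(\underline F-\delta_a)^+\,\mathrm du=\frac p2\Big(\frac{\rho}{1+\rho}-\ln\frac{1+2\rho}{1+\rho}\Big).$$
By Proposition \ref{p:range}, the supremum of the prices sustained on such a range in undirected networks is
$$\Big(3\rho-2(1+\rho)\ln\frac{1+2\rho}{1+\rho}\Big)^{-1}.$$
It is about $9.21$ for $\rho=0.1$, $1.57$ for $\rho=0.5$ and $0.726$ for $\rho=1$. With directed links it is $1/\rho$. For $\rho<1$ these outcomes need not be global equilibria.
\end{example}

\subsection{(ii) Weights, directions and asymmetry}

The table gives the suprema in Theorem \ref{t:price}, in units of $d$.
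\begin{center}
\begin{tabular}{l|ccccc}
share $s$ of firm $a$&0.5&0.6&0.7&0.8&0.9\\\hline
$p_a$, undirected&0.726&0.563&0.545&0.602&0.733\\
$p_b$, undirected&0.726&0.375&0.234&0.151&0.081\\\hline
$p_a$, directed&1&1&1&1&1\\
$p_b$, directed&1&0.667&0.429&0.250&0.111
\end{tabular}
\end{center}
Under reciprocity, the cap on the larger firm's price is not monotone in its share.

\begin{example}[Asymmetric outcomes]
Take $s=9/10$ and $P=4/5$. Then $PH(s)\approx0.982$ and $PH(1-s)=0.08$. So there is an undirected plain graph on which firm $a$ charges nine times its rival's price, serves nine times as many consumers, and earns $81$ times as much. The profile is a stable split with nonsingular Jacobian, and demand is locally linear and decreasing. The outcome is thus also an SPE+ in the sense of Theorem 1 of \citet{SP21}. There is no conflict with their Proposition 1, which derives symmetry for outcomes in which \emph{every} group splits.
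\end{example}

As \citet{SP21} explain, \citet{BD09} exclude split equilibria by assuming that no group's demand for a firm rises with that firm's price. With two groups, \citet[Proposition 1]{SP23} show that one group must violate the assumption when both split. Lemma \ref{l:contra} gives a quantitative form of this for any number of groups and for finite price changes. Lemma \ref{l:build} shows how little needs to be given up. Theorems \ref{t:demand} and \ref{t:price} remain true if the assumption is imposed, over the range, on all but an arbitrarily small fixed share of the consumers.

\section{Conclusion}\label{s:conc}

Linear positive network effects on an unweighted graph can do the work of horizontal differentiation over a range of prices, and along a curve that continuity alone determines. For decreasing curves of interior shares and gaps below $d$, reciprocity imposes just the inequalities \eqref{e:adm}, up to approximation. These inequalities fix the highest prices that can survive every undercut without a jump in consumption.

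The scope of the results has three limits. First, our graphs are large, and we have not tried to minimize the number of groups. Second, the caps are sharp relative to the largest network benefit, and we make no claim of sharpness relative to the size of the market. Third, determinacy is not dynamic stability. In models with complementarities, non-monotone comparative statics are associated with equilibria that are unstable under adaptive dynamics \citep{Ech02,Ech04}, and by Lemma \ref{l:contra} some group moves against prices in every non-constant continuous selection. Our demand curves are to be read, like those of Soeiro and Pinto, as the firms' forecasts of equilibrium behavior.

\appendix

\section{Proof of Lemma \ref{l:contra}}

For $u<u'$ in $I$, let $U(u,u')\equiv\max_i(q_i(u')-q_i(u))$. Suppose $U(u,u')>0$, and let $i$ attain the maximum. Then $q_i(u')>0$ and $q_i(u)<1$. By \eqref{e:ne} and $\alpha\ge0$,
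$$d\,(u'-u)\le v_i(q(u'))-v_i(q(u))\le2d\,U(u,u').$$
The connected set of pairs $u<u'$ is therefore the union of the disjoint, relatively closed sets $\{U\le0\}$ and $\{U\ge(u'-u)/2\}$. One of them is empty.

Suppose that $U\le0$ everywhere. Then every $q_i$, and hence every $v_i\circ q$, is non-increasing. If group $i$ split at some point, it would split on a nondegenerate interval, and there $v_i(q(u))=d\,u$ would be increasing. So no group ever splits, and $q$ is constant by continuity, contrary to the hypothesis. This proves the inequality.

Taking $(u,u')=(-r_b,r_a)$ gives a group with $q_i(r_a)>0$ and $q_i(-r_b)<1$. Since $|v_i|\le d$, \eqref{e:ne} yields $r_a,r_b\le1$. \qed

\section{Proof of Lemma \ref{l:cut}}

By the symmetry between the firms it suffices to prove the first inequality. Write $r\equiv r_a$. The total weight of the links between the two clienteles is
$$C(\bs)\equiv\sum_{i,i'}\alpha_{ii'}m_im_{i'}\sigma_i(1-\sigma_{i'})\ge0.$$
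Because $\alpha$ is symmetric, $\partial C/\partial\sigma_i=-m_iv_i(\bs)$. We bound $C(q(r))$ from both sides.

If $q_i(r)>0$, then
$$d\,r\le v_i(q(r))\le d-2\sum_{i'}\alpha_{ii'}m_{i'}\big(1-q_{i'}(r)\big).$$
Multiplying by $m_iq_i(r)$ and summing over $i$ gives
\begin{equation}\label{e:upper}
2C(q(r))\le d\,M(1-r)D(r).
\end{equation}

For the lower bound we pass to the monotone envelope
$$\bar q_i(u)\equiv\max_{u\le u'\le r}q_i(u'),\qquad \bar D(u)\equiv\mathbf m\cdot\bar q(u)/M\qquad(0\le u\le r).$$
Each $\bar q_i$ is continuous and non-increasing, and $\bar q(r)=q(r)$. The profile $\bar q(u)$ need not be an equilibrium, but it satisfies half of \eqref{e:ne}. Indeed, if $\bar q_i(u)>0$, then $q_i(u')>0$ for some $u'\in[u,r]$. As $\bar q(u)\ge q(u')$ coordinatewise,
$$v_i(\bar q(u))\ge v_i(q(u'))\ge d\,u'\ge d\,u.$$
The measure $-\mathrm d\bar q_i$ is nonnegative and atomless, and it gives no mass to the interval on which $\bar q_i=0$. The chain rule for continuous functions of bounded variation, followed by integration by parts, gives
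\begin{align*}
C(q(r))-C(\bar q(0))&=\sum_im_i\int_0^rv_i(\bar q(u))\,\big(-\mathrm d\bar q_i(u)\big)\\
&\ge d\,M\int_0^ru\,\big(-\mathrm d\bar D(u)\big)=d\,M\int_0^r\big(\bar D(u)-D(r)\big)\,\mathrm du.
\end{align*}
Now $C(\bar q(0))\ge0$ and $\bar D(u)\ge\max\{D(u),D(r)\}$. Comparing with \eqref{e:upper} completes the proof. \qed

\section{Proof of Lemma \ref{l:build}}

We first treat a strictly admissible $F$ and build an undirected graph. The change needed for general $F$ is given in Step 5. Set $\kappa=0$ for part (a) and $\kappa=1$ for part (b).

Let $c$ be a large multiple of the denominators of the abscissae of the vertices of $F$, and in part (b) also of the denominator of $u^*$. All limits are taken as $c\to\infty$. Put
$$L\equiv8c-1,\quad h\equiv L^2,\quad n\equiv\frac{h^2+1}2,\quad d\equiv h^2+hL,\quad\omega\equiv(h-2)c.$$
We check in Step 5 that $d$ is the largest network benefit. Write $t\equiv d\,u$ for the gap in money, and
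$$\tau\equiv(1-2/h)\,t=8L\omega u.$$

Every group has unit mass and a loop. We describe a group by its \emph{state} $2\sigma_i-1\in[-1,1]$, so that $v_i$ is the sum of the states of its neighbors, itself included. There are three kinds of groups: \emph{contrarians}, \emph{shoppers}, and two sets $C_a$, $C_b$ of \emph{loyal} groups. In Steps 1 to 4, the members of $C_a$ are held in state $1$ and those of $C_b$ in state $-1$. We write $J$ for an all-ones square matrix and $\Id$ for the identity.

\medskip\noindent\textbf{Step 1. A block.}
A block has $2n$ contrarians, named $(i,+)$ and $(i,-)$ for $i\in\mathbb Z_n$. All pairs of them are linked, except the pairs $\{(i,+),(i,-)\}$. Their adjacency matrix is $B=J-\Pi$, where $\Pi$ is the permutation matrix that exchanges the signs. Since $2n-1=h^2$,
$$B\one=h^2\one,\qquad B^{-1}=h^{-2}J-\Pi.$$

The block also has $nL$ shoppers, one for each \emph{label} $i\in\mathbb Z_n$ and \emph{level} $\ell\in\{0,\dots,L-1\}$. Distinct shoppers are not linked. A shopper with label $i$ is linked to the contrarians
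$$(i+f,+),\quad 1\le f\le h,\qquad\text{and}\qquad(i-f'h,-),\quad0\le f'\le h-1.$$
These are distinct, because $h\le n$ and $\gcd(h,n)=1$. Let $N$ be the $2n\times n$ incidence matrix between contrarians and labels. Then $N\one=h\one$ and $N^T\one=2h\one$.

The integers $f+f'h$ run once through $1,\dots,h^2=2n-1$. Modulo $n$, they take the value $0$ once and every other value twice.\footnote{This use of base-$h$ digits adapts the familiar circulant solutions of the matrix equation $XY=J-\Id$; see, for example, \citet{CGPW79}.} The $(i,i')$ entry of $N^T\Pi N$ counts the pairs $(f,f')$ with $f+f'h=i'-i$ in $\mathbb Z_n$, plus those with $f+f'h=i-i'$. Hence $N^T\Pi N=4J-2\,\Id$, and
\begin{equation}\label{e:key}
N^TB^{-1}N=h^{-2}(2h)^2J-(4J-2\,\Id)=2\,\Id.
\end{equation}

Finally, each block has an integer \emph{offset} $\beta$. Put
$$\theta_\ell\equiv\beta+4\ell+2(L-1).$$
A shopper of level $\ell$ is linked to $\theta_\ell$ members of $C_a$ if $\theta_\ell\ge0$, and to $-\theta_\ell$ members of $C_b$ otherwise. The block has no other links.

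\medskip\noindent\textbf{Step 2. The response of a block.}
Let $y$ be the vector of states of the contrarians, and let $z_{i\ell}$ be the states of the shoppers. Write $\langle x\rangle\equiv\max\{-1,\min\{1,x\}\}$. We claim that, for each $t$, exactly one pair $(y,z)\in\mathbb R^{2n}\times[-1,1]^{nL}$ makes all contrarians indifferent and satisfies \eqref{e:ne} for all shoppers, namely
\begin{equation}\label{e:sol}
z_{i\ell}=\langle\beta+8\ell-\tau\rangle,\qquad y=\frac1{h^2}\Big(t-h\sum_\ell\langle\beta+8\ell-\tau\rangle\Big)\one.
\end{equation}

Put $Z_i\equiv\sum_\ell z_{i\ell}$. The contrarians are indifferent exactly when $By+NZ=t\one$. This determines $y$ from $z$, and by \eqref{e:key} it gives $N^Ty=(2t/h)\one-2Z$. The net advantage $v-t$ of shopper $(i,\ell)$ is then
$$\Delta_{i\ell}=z_{i\ell}-2Z_i+\theta_\ell-\tau.$$
Different labels no longer interact, so we fix a label and drop it from the notation. We have
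$$\Delta_{\ell+1}-\Delta_\ell=z_{\ell+1}-z_\ell+4\ge2.$$
It follows that every solution has the form $(-1,\dots,-1,z_\ell,1,\dots,1)$. Call $\ell$ a \emph{pivot} if all lower levels have state $-1$ and all higher levels have state $1$. At a pivot, $Z=z_\ell+L-1-2\ell$, and therefore
\begin{equation}\label{e:pivot}
\Delta_\ell=\beta+8\ell-\tau-z_\ell.
\end{equation}
So a pivot satisfies \eqref{e:ne} if, and only if, $z_\ell=\langle\beta+8\ell-\tau\rangle$.

If some level $\ell$ splits, it is a pivot and $|\beta+8\ell-\tau|<1$, so the formula for $z$ holds at every level. If no level splits, then the last level in state $-1$ and the first in state $1$ are pivots, whenever they exist. The formula holds for them, and hence for the others by monotonicity. This proves uniqueness.

Conversely, the profile $z$ in \eqref{e:sol} has the form above, and its pivots satisfy \eqref{e:ne}. The other levels do too, because $\Delta_\ell$ increases with $\ell$. The formula for $y$ follows from $N\one=h\one$ and $B\one=h^2\one$. This proves the claim.

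For large $c$ and all $u\in I$, the entries of $y$ have absolute value at most $(1+1/L)|u|+1/L<1$. So $y$ is feasible, and the contrarians split throughout $I$.

\medskip\noindent\textbf{Step 3. Modules.}
For $k\in\mathbb Z$, a \emph{module of type $k$} consists of four blocks, with offsets $8Lk-\kappa+1$, $8Lk-\kappa+3$, $8Lk-\kappa+5$ and $8Lk-\kappa+7$. Define the grid
$$u_k\equiv\frac{8Lk-\kappa}{8L\omega},$$
whose mesh is $1/\omega$. Let $\phi_k(u)$ equal $1$ for $u\le u_k$, equal $0$ for $u\ge u_{k+1}$, and be linear in between.

The $4L$ numbers $\beta+8\ell$ in the module are the midpoints of consecutive intervals of length $2$ that tile $[8Lk-\kappa,\,8L(k+1)-\kappa]$. The sum of $\langle\beta+8\ell-\tau\rangle$ over the four blocks and all levels is therefore $4L(2\phi_k(u)-1)$. By \eqref{e:sol}, the mass of shoppers of the module at firm $a$ is $4nL\phi_k$. The mass of its contrarians at firm $a$ is
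$$4n\Big[1+\Big(1+\frac1L\Big)u-\frac{2\phi_k-1}L\Big].$$
Set $\mu\equiv4n(L-2/L)$ and $\eta\equiv(L+1)/(L^2-2)$, and note that $\eta\to0$. The module has total mass $4n(L+2)=\mu(1+2\eta)$, of which firm $a$ gets
\begin{equation}\label{e:module}
\mu\big[\phi_k(u)+\eta(1+u)\big].
\end{equation}

\medskip\noindent\textbf{Step 4. Assembling the curve.}
Extend $F$ by constants outside $I$. Let $u_{k_0}$ be the last grid point not above $-r_b$, and let $u_{k_1}$ be the first not below $r_a$. From now on $k_0\le k<k_1$. With $w_k\equiv F(u_k)-F(u_{k+1})\ge0$, the linear interpolation of $F$ on the grid is
$$\widehat F\equiv F(r_a)+\sum_kw_k\phi_k.$$
To cancel the upward drift in \eqref{e:module}, we use slightly more modules of each type than $w_k$ suggests. Define the rational numbers
$$X\equiv\frac{F(-r_b)-F(r_a)}{1-\eta(u_{k_1}-u_{k_0})},\qquad x_k\equiv w_k+\frac{\eta X}\omega,$$
$$\gamma_a\equiv F(r_a)-\eta X(1+u_{k_1}),\qquad\gamma_b\equiv1-F(-r_b)-\eta X(1-u_{k_0}).$$
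They are positive for large $c$, and direct substitution gives
$$\sum_kx_k=X,\qquad(1+2\eta)X+\gamma_a+\gamma_b=1.$$

Choose a positive integer $M$ such that all the numbers $Mx_k/\mu$, $M\gamma_a$ and $M\gamma_b$ are integers, the last two larger than $d$. Take $Mx_k/\mu$ modules of type $k$, and let $|C_a|=M\gamma_a$ and $|C_b|=M\gamma_b$. The total mass is then $M$.

Let $q(u)$ be the profile given by \eqref{e:sol} in every block, with the loyal groups at their own firms. It is continuous in $u$. On $I$ we have $\sum_k\phi_k(u)=\omega(u_{k_1}-u)$. So the share of firm $a$ is
$$D(u)=\sum_kw_k\phi_k(u)+\eta X(u_{k_1}-u)+\eta X(1+u)+\gamma_a=\widehat F(u).$$

If $\kappa=0$, the grid contains the abscissae of all vertices of $F$, so $D=F$. If $\kappa=1$, then $D\to F$ uniformly, and $D=F$ at distance more than $1/\omega$ from those abscissae. Only contrarians have states that fail to be non-increasing. Their share of the population is $8nX/\mu$, which tends to zero.

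\medskip\noindent\textbf{Step 5. The loyal groups.}
Let $E_a$ be the number of links that the shoppers need to $C_a$. A shopper in a module of type $k$ has $\theta_\ell=8Lk+O(L)$, so that $\theta_\ell/d=u_k+o(1)$, uniformly in $k$ and $\ell$. There are $Mx_k\cdot4nL/\mu$ such shoppers. Moreover, $4nL/\mu\to1$ and $\sum_k|x_k-w_k|\to0$. Hence
$$\frac{E_a}{Md}=\sum_kw_k\,(u_k)^++o(1)\ \longrightarrow\ \int_0^{r_a}u\,(-\mathrm dF(u))=\int_0^{r_a}\big(F(u)-F(r_a)\big)\,\mathrm du.$$

Place the members of $C_a$ on a circle, and assign these links to consecutive members, one shopper after another. Each shopper has $|\theta_\ell|\le(\max\{r_a,r_b\}+o(1))\,d<|C_a|$, so its links go to distinct members. Each member of $C_a$ receives at most $e_a\equiv\lceil E_a/|C_a|\rceil$ links. Since $\gamma_a\to F(r_a)$, strict admissibility says that $\lim e_a/d<(1-r_a)/2$. Thus, for large $c$,
\begin{equation}\label{e:loyal}
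d-2e_a-3>r_ad.
\end{equation}

Let $\nu_a$ be the odd number among $d-e_a-2$ and $d-e_a-1$. Link each member of $C_a$ to the $(\nu_a-1)/2$ nearest members on either side. With its loop, it then has $\nu_a$ neighbors in $C_a$. Do the same for $C_b$, using the second inequality of admissibility. Finally, add one link between $C_a$ and $C_b$.

Under $q(u)$, for any $u\in I$, a member of $C_a$ has
$$v\ge\nu_a-e_a-1\ge d-2e_a-3>t$$
by \eqref{e:loyal}. It strictly prefers $a$. Likewise, the members of $C_b$ strictly prefer $b$.

A loyal group has at most $d$ neighbors. A contrarian has exactly $h^2+hL=d$. A shopper has $1+2h+|\theta_\ell|<d$ for large $c$. So $d$ is the largest network benefit, and together with Step 2 we get $q(u)\in Q(u)$ for all $u\in I$.

The set $C_a\cup C_b$ is connected. Each block is connected, and it is linked to $C_a\cup C_b$ because its numbers $\theta_\ell$ are not all zero. The graph is therefore plain.

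If $F$ is not strictly admissible, let the links between loyal groups and shoppers influence only the shoppers. The rest of this step then applies with $e_a=e_b=0$, and \eqref{e:loyal} holds because $r_a<1$. No other step uses admissibility.

\medskip\noindent\textbf{Step 6. Determinacy and regularity.}
Let $q'$ be a continuous selection on a subinterval of $I$. The set on which $q'=q$ is closed in that subinterval. Near any of its points, by continuity, the contrarians split under $q'$ and the loyal groups strictly prefer their own firms. The uniqueness in Step 2 then gives $q'=q$ nearby. So the set is also open, and $q$ is determinate.

In part (b), the value $\tau=8L(h-2)cu^*$ is an even integer, and so is every $\beta+8\ell$. Consider a block at $u^*$. If a level splits, all other levels have strict preferences, since $\Delta_\ell$ is strictly increasing. If no level splits, the pivots have $\Delta_\ell\neq0$, because the right side of \eqref{e:pivot} is odd. Again all levels have strict preferences. Thus every group that does not split has a strict preference.

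The Jacobian restricted to the groups that split is twice a block diagonal matrix, whose diagonal blocks are
$$B\qquad\text{or}\qquad\begin{pmatrix}B&N\\N^T&\Id\end{pmatrix}.$$
The first is invertible. So is the second, because by \eqref{e:key} the Schur complement of $B$ is $\Id-N^TB^{-1}N=-\Id$. Hence $q(u^*)$ is regular. \qed

\end{document}
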